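# The limits of cross-validation beyond prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Xu showed that, for most signals, cross-validated Ridge regression is simultaneously optimal for the prediction, estimation and in-sample risks. We ask what remains of this phenomenon for an arbitrary signal, and for an arbitrary penalty.

For an arbitrary signal the three optima can separate, but the risk curves stay linked. We prove that the in-sample regret of any tuning is at most its prediction regret plus the implicit regularization times its estimation regret. This holds for every covariance and every aspect ratio, with sharp constants, and it has an exact version for every fixed design. When the prediction and estimation curves are unimodal, the in-sample optimum lies between their optima.

For other penalties the phenomenon disappears. Under an isotropic Gaussian design, Ridge is the only block-separable convex penalty vanishing only at the origin that has it. For any other such penalty, almost every signal strength and noise level, and most signals, no tuning is optimal for both prediction and in-sample risk. For the Lasso this holds for every nonzero signal distribution, without exceptional parameters.

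## 1. Introduction

### 1.1. Overview

We observe $Y=X\mu_0+\xi$, where $X\in\mathbb R^{m\times n}$ has rows with covariance $\Sigma$ and the errors have variance $\sigma^2>0$. Write $\phi=m/n$. For a convex penalty $F$ and $\lambda>0$, let
$$\hat\mu_\lambda\in\arg\min_\mu\Big\{\frac1{2m}\|Y-X\mu\|^2+\lambda F(\mu)\Big\}.\tag{1.1}$$
Ridge regression is the case $F=\|\cdot\|^2/2$. We consider three risks:
$$R^{\rm pred}=\|\Sigma^{1/2}(\hat\mu_\lambda-\mu_0)\|^2,\qquad R^{\rm est}=\|\hat\mu_\lambda-\mu_0\|^2,\qquad R^{\rm in}=\frac1m\|X(\hat\mu_\lambda-\mu_0)\|^2 .$$
The *regret* of $\lambda$ for a risk is the excess of that risk over its infimum in the tuning range.

When $m\asymp n$ these risks have different limits, and cross-validation targets only the first. Han and Xu [HX] nevertheless proved that, for Ridge regression and most $\mu_0$ in the unit ball, cross-validation has vanishing regret for all three. They pointed to similar behavior in the Lasso simulations of [MM, Figure 1], and suggested that the phenomenon may be more general.

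Their theorem restricts both the signal and the penalty. We ask what is true when either restriction is removed.

### 1.2. Arbitrary signals

Ridge regression at level $\lambda$ behaves like a sequence-model estimator at a larger level $\tau_\lambda$. The difference $\tau_\lambda-\lambda$ is the implicit regularization. Theorem 2.1 shows that, for the deterministic equivalents of the three risks,
$$\text{in-sample regret}\ \le\ \text{prediction regret}+(\tau_\lambda-\lambda)\times\text{estimation regret}.\tag{1.2}$$
There is no condition on $\Sigma,\mu_0,m,n$, and the curves may have many local minima. Thus a tuning that is optimal for prediction and estimation is always optimal in-sample.

### 1.3. Arbitrary penalties

Whether prediction tuning is in-sample optimal turns out to depend on one number: the bias, at that tuning, of the classical variance estimator
$$\hat\sigma^2=\frac{\|Y-X\hat\mu_\lambda\|^2}{m-\text{degrees of freedom}}.\tag{1.3}$$
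Optimality holds exactly when this bias vanishes.

Theorem 3.2 shows that, for typical signals, this happens on a parameter set of positive measure only if the penalty is Ridge. Theorem 3.3 shows that for the Lasso the bias is always positive. The resulting in-sample regret is at most quadratic in the bias, so it can be hard to see in simulations. At low noise, however, it can exceed the optimal in-sample risk by an arbitrarily large factor.

### 1.4. Further literature

*1.4.1. Relation to optimal Ridge tuning.* Under an isotropic Gaussian prior, optimally tuned Ridge is the posterior mean, and generalized cross-validation (GCV) targets this tuning [GHW]. Dobriban and Wager [DW] relate the prediction and estimation risks at that point. Conditions under which the same tuning is optimal for deterministic signals appear in [HX, SKD].

For general signals, the prediction optimum can be zero or negative [KLS, WX], and GCV remains consistent for the prediction risk [PWRT]. The classical in-sample guarantees for GCV [GHW, Li] concern regimes with $o(m)$ degrees of freedom. We know of no earlier inequality linking the three regrets for all signals.

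*1.4.2. Relation to mean-field theory.* The fixed point equation of Section 3 is known [BM, TAH]. We rederive it in the form we need by the methods of [MM, CMW], and claim no novelty for that step.

The relation (2.2) between in-sample and prediction risk is also known [HX, Be, PDT]. Choosing $\lambda$ to solve $\hat\sigma^2=\sigma^2$ is a classical rule [HT]. The estimator (1.3) was recommended for the cross-validated Lasso in [RTF], and a corrected estimator for the proportional regime is given in [BEM]. To our knowledge, the characterization of Ridge and the universal sign of the Lasso bias are new.

### 1.5. Organization

Sections 2 and 3 state the results on signals and on penalties. Section 4 outlines the arguments, and Sections 5–7 contain the proofs.

### 1.6. Notation

Deterministic risks are written $\bar R^\#$, for $\#\in\{\rm pred,est,in\}$. Their regrets on an interval $\Xi\subset(0,\infty)$ are
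$$\mathcal R^\#(\lambda)=\bar R^\#(\lambda)-\inf_\Xi\bar R^\#.$$
Our $\lambda$ and $R^{\rm in}$ are the $\eta$ and $R^{\rm in}$ of [HX], each divided by $\phi$. In Sections 2 and 5, primes denote derivatives in $\lambda$.

## 2. Ridge regression with an arbitrary signal

### 2.1. Working assumptions

We treat two settings together. In both, $\mu_0$ is arbitrary, and
$$v=\lambda/\tau,\qquad G=\sigma^2+\bar R^{\rm pred}.$$

**Assumption A** (deterministic equivalents). The matrix $\Sigma\ne0$ is positive semidefinite, and $\tau=\tau_\lambda>0$ solves
$$\lambda/\tau=1-m^{-1}\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}.\tag{2.1}$$
The risks are those of [HX, Section 3.2]:
$$\bar R^{\rm pred}=\tau^2\mu_0^\top\Sigma(\Sigma+\tau)^{-2}\mu_0+\frac Gm\operatorname{tr}\Sigma^2(\Sigma+\tau)^{-2},$$
$$\bar R^{\rm est}=\tau^2\mu_0^\top(\Sigma+\tau)^{-2}\mu_0+\frac Gm\operatorname{tr}\Sigma(\Sigma+\tau)^{-2},$$
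$$\bar R^{\rm in}=v^2G+\sigma^2(1-2v).\tag{2.2}$$

**Assumption B** (fixed design). The matrix $X\neq0$ is deterministic, $\mathbb E\xi=0$ and $\operatorname{Cov}\xi=\sigma^2I$. With $M=XX^\top/m$, put $\tau=m/\operatorname{tr}(M+\lambda)^{-1}$. We take $\bar R^{\rm est}=\mathbb ER^{\rm est}$ and $\bar R^{\rm in}=\mathbb ER^{\rm in}$. We define $\bar R^{\rm pred}$ through the expected GCV score
$$G=\frac{\mathbb E\|Y-X\hat\mu_\lambda\|^2}{mv^2}.$$

Identity (2.2) also holds under Assumption B, by Lemma 5.1 below.

### 2.2. The regret inequality

**Theorem 2.1.** *Suppose Assumption A or B holds.*

1. *For every interval $\Xi\subset(0,\infty)$ and every $\lambda\in\Xi$,*
$$\mathcal R^{\rm in}(\lambda)\le\mathcal R^{\rm pred}(\lambda)+(\tau_\lambda-\lambda)\,\mathcal R^{\rm est}(\lambda).\tag{2.3}$$
2. *The functions $a=\lambda/(\tau\tau')$ and $b=\tau/\tau'-\lambda$ are positive, do not depend on $(\mu_0,\sigma)$, and satisfy*
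$$(\bar R^{\rm in})'=a\,(\bar R^{\rm pred})'+b\,(\bar R^{\rm est})'.\tag{2.4}$$
3. *Under Assumption A, neither term on the right of (2.3) can be multiplied by a universal constant below one, even if the other is multiplied by an arbitrarily large constant.*

Call a curve unimodal with mode $\lambda_*\in[0,\infty]$ if its derivative is negative below $\lambda_*$ and positive above it. The next statement is immediate from (2.4).

**Corollary 2.2.** *Suppose $\bar R^{\rm pred}$ and $\bar R^{\rm est}$ are unimodal. Then every critical point of $\bar R^{\rm in}$ lies between their modes, strictly so if the modes differ.*

The inequality passes to the random risks. Let $X$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, and let the noise be i.i.d., sub-Gaussian and independent of $X$. Assume $\|\mu_0\|\le1$, and that $\phi$, $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. By [HX, Theorem 11.1], for $\varepsilon\le1/2$,
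$$\mathbb P\Big(\sup_{\lambda\in[1/K,K]}|R^\#-\bar R^\#|\ge\varepsilon\Big)\le Cne^{-n\varepsilon^4/C}.$$
Moreover $\tau-\lambda\le\operatorname{tr}\Sigma/m\le K^2$. So, outside events of this probability, (2.3) holds for the random risks up to an error $C\varepsilon$, simultaneously on $\Xi\subset[1/K,K]$. In particular, it applies to every data-driven tuning in $\Xi$.

### 2.3. The bias of the variance estimator

The deterministic version of (1.3) is $vG$. We denote its bias by
$$\delta=vG-\sigma^2.$$
Completing the square in (2.2) gives
$$\bar R^{\rm in}=\sigma^2-\frac{\sigma^4}{G}+\frac{\delta^2}{G}.\tag{2.5}$$

**Proposition 2.3.** *Under Assumption A or B, let an interior point $\lambda_\circ$ of $\Xi$ minimize $\bar R^{\rm pred}$. Then, at $\lambda_\circ$,*
$$\mathcal R^{\rm in}\le\delta^2/G,\qquad(\bar R^{\rm est})'=2\tau'\delta/\tau^2,\qquad(\bar R^{\rm in})'=2b\tau'\delta/\tau^2.$$
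*Hence $\lambda_\circ$ minimizes $\bar R^{\rm in}$ if and only if $\delta=0$.*

If $\delta>0$, slightly less regularization improves both the estimation and the in-sample risk. If $\delta<0$, slightly more improves both.

## 3. General convex penalties

### 3.1. Working assumptions

**Assumption C.** Fix $d\ge1$, and let $n\to\infty$ through multiples of $d$ with $m/n\to\phi\in(0,\infty)$.

- The entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $\xi\sim\mathcal N(0,\sigma^2I)$.
- The consecutive $d$-blocks of $\sqrt n\mu_0$ are i.i.d. copies of $\theta$, with $0<\mathbb E|\theta|^2<\infty$. The variables $X,\xi,\mu_0$ are independent.
- The penalty is $F(\mu)=n^{-1}\sum_{i\le n/d}f(\sqrt n\mu_{(i)})$, where $\mu_{(i)}$ are the blocks of $\mu$. The function $f:\mathbb R^d\to[0,\infty)$ is convex and vanishes exactly at $0$.

Here $R^{\rm est}=R^{\rm pred}$. When $\theta\sim\mathcal N(0,r^2I_d)$, the signal has a uniform direction and $\|\mu_0\|\to r$. This is our version of "most signals".

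### 3.2. The fixed point equation

For random vectors in $\mathbb R^d$, write $\langle U,V\rangle=d^{-1}\mathbb E\,U\cdot V$ and $\|U\|_\star^2=\langle U,U\rangle$. Let
$$x_\tau(y)=\arg\min_x\{|y-x|^2/2+\tau f(x)\},\qquad u_\tau(y)=y-x_\tau(y).$$
With $g\sim\mathcal N(0,I_d)$ independent of $\theta$, and $y=\theta+\gamma g$, put
$$\mathsf{err}(\gamma,\tau)=\|x_\tau(y)-\theta\|_\star^2,\qquad\mathsf{df}(\gamma,\tau)=\langle g,x_\tau(y)\rangle/\gamma.$$
Consider the system
$$\phi\gamma^2=\sigma^2+\mathsf{err}(\gamma,\tau),\qquad\lambda/\tau=1-\mathsf{df}(\gamma,\tau)/\phi.\tag{3.1}$$
At a solution, set $\bar R^{\rm pred}=\mathsf{err}$, $G=\phi\gamma^2$ and $v=\lambda/\tau$, and define $\bar R^{\rm in}$ by (2.2). Then (2.5) holds, with
$$\delta=\mathsf{err}-\gamma^2\mathsf{df}=\langle\theta-x_\tau(y),u_\tau(y)\rangle.\tag{3.2}$$
We use (3.2) to define $\delta$ at every $(\gamma,\tau)$.

**Proposition 3.1.** *For each $\lambda>0$, (3.1) has a unique solution $(\gamma_\lambda,\tau_\lambda)\in(0,\infty)^2$, and it is continuous in $\lambda$. For $\#\in\{\rm pred,in\}$, we have $R^\#\to\bar R^\#$ in probability, uniformly on compact subsets of $(0,\infty)$ and over minimizers in (1.1).*

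### 3.3. A characterization of Ridge regression

From now on $\Xi=(0,\infty)$. We measure the conflict between the two risks by
$$\Gamma=\inf_{\lambda>0}\{\mathcal R^{\rm pred}(\lambda)+\mathcal R^{\rm in}(\lambda)\}.$$
Suppose $\Gamma>0$, and fix any sufficiently large compact tuning interval. By Proposition 3.1, with probability tending to one, the two random regrets sum to at least $\Gamma/2$ throughout that interval. This rules out every tuning rule, including those that know $\mu_0$.

**Theorem 3.2.** *Suppose Assumption C holds with $\theta\sim\mathcal N(0,r^2I_d)$, and fix $\phi>0$.*

1. *If $f=c|\cdot|^2$ for some $c>0$, then $\Gamma=0$ for all $r,\sigma>0$.*
2. *Otherwise, $\Gamma>0$ for Lebesgue-almost every $(r,\sigma)\in(0,\infty)^2$.*

Part (1) is the known phenomenon. Part (2) requires no smoothness or symmetry of $f$.

**Remark.** The theorem also shows that Ridge itself needs a restriction on the signal. Let $\Sigma$ be block diagonal with identical blocks $\Sigma_0\succ0$ that are not multiples of $I_d$. Whitening turns Ridge into the penalty $f(x)=x^\top\Sigma_0^{-1}x/2$. So part (2) applies when $\Sigma^{1/2}\mu_0$ is isotropic Gaussian.

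### 3.4. The Lasso and related penalties

For the standard penalties there is no exceptional set, and the conflict has a fixed direction.

**Theorem 3.3.** *Suppose Assumption C holds with $d=1$, together with one of the following.*

- *(i) $f(x)=|x|$, and the law of $\theta$ is arbitrary.*
- *(ii) $\theta\sim\mathcal N(0,r^2)$, and $f$ is even and not quadratic. Moreover, either $f'$ is concave on $(0,\infty)$, or $f\in C^1(\mathbb R)$ and $f'$ is convex on $(0,\infty)$.*

*Then, for all $\phi,\sigma>0$, we have $\Gamma>0$ and $\bar R^{\rm pred}$ attains its minimum. Every minimizer $\lambda_\circ$ has the following properties.*

1. *At $\lambda_\circ$, we have $\delta>0$ and $0<\mathcal R^{\rm in}\le\delta^2/G$.*
2. *Every $\lambda$ with $\bar R^{\rm in}(\lambda)<\bar R^{\rm in}(\lambda_\circ)$ has strictly larger $\mathsf{df}$ than $\lambda_\circ$.*
3. *If $\theta\sim\mathcal N(0,r^2)$ and $\phi<1$, there is $c=c(f,r,\phi)>0$ such that, for all $\sigma\le1$,*
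$$\bar R^{\rm in}(\lambda_\circ)\ge c,\qquad\text{whereas}\qquad\inf_\lambda\bar R^{\rm in}\le\sigma^2.$$

Case (ii) covers $|x|^q$ for all $q\in[1,\infty)\setminus\{2\}$, the elastic net and the Huber penalty.

For the Lasso, $\mathsf{df}$ is the limiting fraction of selected variables [MM]. So prediction tuning always selects too few variables for the in-sample risk, and at that tuning (1.3) always overestimates $\sigma^2$ in the limit.

We do not classify penalties under a general covariance, or penalties that are not block-separable.

## 4. Proof outlines

### 4.1. Technical tools

We use the convex Gaussian min-max theorem; see [TAH] and [MM, Corollary G.1].

**Theorem 4.1.** *Let the matrix $\mathbf G$ and the vectors $\mathbf g,\mathbf h$ have independent standard Gaussian entries. For compact sets $D_1,D_2$ and a continuous function $\psi$, put*
$$\Phi=\min_{p\in D_1}\max_{z\in D_2}\{z^\top\mathbf Gp+\psi(p,z)\},$$
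$$\Phi^{\rm a}=\min_{p\in D_1}\max_{z\in D_2}\{\|z\|\mathbf g^\top p+\|p\|\mathbf h^\top z+\psi(p,z)\}.$$
*Then $\mathbb P(\Phi\le t)\le2\mathbb P(\Phi^{\rm a}\le t)$ for all $t$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi\ge t)\le2\mathbb P(\Phi^{\rm a}\ge t)$.*

We also use standard properties of proximal maps.

- Both $x_\tau$ and $u_\tau$ are 1-Lipschitz and vanish at $0$. Each is the gradient of a nonnegative convex function vanishing at $0$.
- The Jacobian $J_\tau=\nabla x_\tau$ is symmetric, with $0\preceq J_\tau\preceq I$, almost everywhere. Hence $0\le\mathsf{df}\le1$ by Stein's formula.
- Under Assumption C, $x_\tau$ is onto, and $u_\tau(y)\ne0$ for $y\neq0$.
- As $\tau\to0$, $x_\tau(y)\to y$. As $\tau\to\infty$, $x_\tau(y)\to0$.

Consequently $(\mathsf{err},\mathsf{df})$ extends continuously to $(\gamma,\tau)\in(0,\infty)\times[0,\infty]$. It equals $(\gamma^2,1)$ at $\tau=0$ and $(\|\theta\|_\star^2,0)$ at $\tau=\infty$.

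### 4.2. Proof outline for Theorem 2.1

All three risks depend on the signal through a single function $H$. Eliminating $H$ gives (2.4). Since $a$ and $b$ are nondecreasing, integration by parts compares $\lambda$ with every smaller tuning.

That argument has the wrong sign for larger tunings. For those we prove a two-point version of (2.4), in which a chord of $\tau$ replaces its tangent. The error term has the right sign by Cauchy–Schwarz.

### 4.3. Proof outline for Theorem 3.2

A common minimizer must satisfy both $\partial_\tau\mathsf{err}=0$ and $\delta=0$. Together, these imply that the correlation between $y$ and $u_\tau(y)$ is stationary in $\tau$.

This correlation is real analytic, even when $f$ is not smooth. If it is stationary on a set of positive measure, it is constant in $\tau$. It tends to one as $\tau\to\infty$, so $u_\tau$ must be linear.

## 5. Proofs for Section 2

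### 5.1. A common representation

**Lemma 5.1.** *Under Assumption A or B, $\tau$ is smooth, with $\tau'\ge1$, $\tau''\le0$ and $\tau>\lambda\tau'$. There is a smooth function $H$, with $Q=-H'>0$, such that*
$$G=\tau^2Q,\qquad\bar R^{\rm in}=\sigma^2+\lambda^2Q-\frac{2\sigma^2\lambda}\tau,\qquad\bar R^{\rm est}=\|\mu_0\|^2-H-\lambda Q+\frac{2\sigma^2}\tau.\tag{5.1}$$
*Moreover, for $\lambda_1<\lambda_2$,*
$$H(\lambda_1)-H(\lambda_2)\le(\lambda_2-\lambda_1)\sqrt{Q(\lambda_1)Q(\lambda_2)}.\tag{5.2}$$

*Proof under Assumption B.* Put $t_j=m^{-1}\operatorname{tr}(M+\lambda)^{-j}$. By Cauchy–Schwarz,
$$\tau'=t_2/t_1^2\ge1,\qquad\tau''=2(t_2^2-t_1t_3)/t_1^3\le0.$$
The inequality $\tau>\lambda\tau'$ says that $t_1>\lambda t_2$, which holds because $M\neq0$.

Take $H=m^{-1}\mathbb E\,Y^\top(M+\lambda)^{-1}Y$. The resolvent identity and Cauchy–Schwarz give (5.2). Next,
$$\hat\mu_\lambda=X^\top(M+\lambda)^{-1}Y/m,\qquad Y-X\hat\mu_\lambda=\lambda(M+\lambda)^{-1}Y,$$
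and $m^{-1}\mathbb E\,\xi^\top(M+\lambda)^{-1}Y=\sigma^2/\tau$. Since $X(\hat\mu_\lambda-\mu_0)=\xi-(Y-X\hat\mu_\lambda)$, the first two formulas in (5.1) follow. The third follows from
$$\mathbb E\|\hat\mu_\lambda\|^2=H-\lambda Q,\qquad\mathbb E\,\mu_0^\top\hat\mu_\lambda=H-\sigma^2/\tau.$$

*Proof under Assumption A.* Let $s_j$ be the eigenvalues of $\Sigma$, and let $z=m^{-1/2}(s_j/(s_j+\tau))_j$. Subscripts $1,2$ denote evaluation at $\lambda_1,\lambda_2$. By (2.1),
$$\frac{\lambda_2-\lambda_1}{\tau_2-\tau_1}=1-z_1\cdot z_2,\qquad\frac1{\tau'}=1-\|z\|^2>\frac\lambda\tau.$$
Since $\|z\|$ decreases with $\tau$, this gives the claims on $\tau$. The inequality $1-z_1\cdot z_2\ge\sqrt{(1-\|z_1\|^2)(1-\|z_2\|^2)}$ also gives
$$\frac{\tau_2-\tau_1}{\lambda_2-\lambda_1}\le\sqrt{\tau_1'\tau_2'}.\tag{5.3}$$

Take $H=\sigma^2/\tau+\mu_0^\top\Sigma(\Sigma+\tau)^{-1}\mu_0$. Then
$$\frac Q{\tau'}=\frac{\sigma^2}{\tau^2}+\mu_0^\top\Sigma(\Sigma+\tau)^{-2}\mu_0.$$
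Cauchy–Schwarz gives $H_1-H_2\le(\tau_2-\tau_1)\sqrt{Q_1Q_2/(\tau_1'\tau_2')}$. Together with (5.3), this proves (5.2).

The definition of $\bar R^{\rm pred}$ reads $G(1-\|z\|^2)=\tau^2Q/\tau'$. Hence $G=\tau^2Q$, and the formula for $\bar R^{\rm in}$ follows from (2.2).

Finally, $m^{-1}\operatorname{tr}\Sigma(\Sigma+\tau)^{-2}=(1/\tau'-\lambda/\tau)/\tau$. Therefore
$$\bar R^{\rm est}=\tau^2\mu_0^\top(\Sigma+\tau)^{-2}\mu_0+\frac{\tau Q}{\tau'}-\lambda Q=\tau\mu_0^\top(\Sigma+\tau)^{-1}\mu_0+\frac{\sigma^2}\tau-\lambda Q,$$
which is the last formula in (5.1). ∎

Inequality (5.2) is a relative of the classical concavity of reciprocal resolvent norms [Re].

### 5.2. Proof of Theorem 2.1

**Step 1: the identity.** Differentiating (5.1) gives
$$G'=2\tau\tau'Q+\tau^2Q',\qquad(\bar R^{\rm est})'=-\lambda Q'-2\sigma^2\tau'/\tau^2,$$
$$(\bar R^{\rm in})'=2\lambda Q+\lambda^2Q'-2\sigma^2(\tau-\lambda\tau')/\tau^2.$$
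Substitution verifies (2.4).

Lemma 5.1 gives $0<a\le1$ and $0<b\le\tau-\lambda$. Both functions are nondecreasing: $a$ is the product of the nondecreasing functions $\lambda/\tau$ and $1/\tau'$, and $b'=-\tau\tau''/(\tau')^2\ge0$.

**Step 2: comparison with a smaller tuning.** Let $\lambda_0<\lambda$ lie in $\Xi$. The regrets are nonnegative on $[\lambda_0,\lambda]$, so integration by parts yields
$$\bar R^{\rm in}(\lambda)-\bar R^{\rm in}(\lambda_0)=\int_{\lambda_0}^\lambda\big(a\,d\mathcal R^{\rm pred}+b\,d\mathcal R^{\rm est}\big)\le a(\lambda)\mathcal R^{\rm pred}(\lambda)+b(\lambda)\mathcal R^{\rm est}(\lambda).$$
This is at most the right side of (2.3).

**Step 3: comparison with a larger tuning.** Let $\lambda=\lambda_1<\lambda_2$ lie in $\Xi$. Put $q_i=\sqrt{Q_i}$ and
$$\kappa=\frac{\lambda_2-\lambda_1}{\tau_2-\tau_1},\qquad\bar b=\kappa\tau_1-\lambda_1=\kappa\tau_2-\lambda_2.$$
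By Lemma 5.1, $1/\tau_1'\le\kappa\le1$. Hence $0<\bar b\le\tau_1-\lambda_1$.

Since $\lambda_i+\bar b=\kappa\tau_i$, formula (5.1) gives
$$\bar R^{\rm in}_i-\bar b\,\bar R^{\rm est}_i=\kappa\tau_i\lambda_iq_i^2+\bar bH_i+\text{const},$$
with the same constant for $i=1,2$. Also $\bar b(\lambda_2-\lambda_1)=\kappa(\lambda_2\tau_1-\lambda_1\tau_2)$. Thus, by (5.2),
$$\begin{aligned}(\bar R^{\rm in}_1-\bar R^{\rm in}_2)-\bar b(\bar R^{\rm est}_1-\bar R^{\rm est}_2)&\le\kappa\big\{\tau_1\lambda_1q_1^2-\tau_2\lambda_2q_2^2+(\lambda_2\tau_1-\lambda_1\tau_2)q_1q_2\big\}\\&=\kappa(\tau_1q_1-\tau_2q_2)(\lambda_1q_1+\lambda_2q_2)\\&=\bar a\,(G_1-G_2),\end{aligned}$$
where
$$\bar a=\kappa\,\frac{\lambda_1q_1+\lambda_2q_2}{\tau_1q_1+\tau_2q_2}\in(0,1].$$
It follows that $\bar R^{\rm in}_1-\bar R^{\rm in}_2\le\bar a\,\mathcal R^{\rm pred}(\lambda)+\bar b\,\mathcal R^{\rm est}(\lambda)$. Together with Step 2, this proves (2.3).

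**Step 4: sharpness.** Take $\Sigma=I$, $\mu_0=0$ and $\Xi=(0,\infty)$. All three risks have infimum zero. As $\lambda\downarrow0$, the terms of (2.3) have the following limits.

| | $\mathcal R^{\rm in}$ | $\mathcal R^{\rm pred}$ | $(\tau-\lambda)\mathcal R^{\rm est}$ |
|---|---|---|---|
| $\phi<1$ | $\sigma^2$ | $\sigma^2\phi/(1-\phi)$ | $\sigma^2$ |
| $\phi>1$ | $\sigma^2/\phi$ | $\sigma^2/(\phi-1)$ | $0$ |

Let $\phi\to0$ in the first row and $\phi\to\infty$ in the second. ∎

### 5.3. Proof of Proposition 2.3

By (2.5), $\inf_\Xi\bar R^{\rm in}\ge\sigma^2-\sigma^4/G(\lambda_\circ)$, which gives the regret bound.

At $\lambda_\circ$ we have $G'=0$. So (2.2) gives $(\bar R^{\rm in})'=2\delta v'$, where $v'=b\tau'/\tau^2$. The derivative of $\bar R^{\rm est}$ then follows from (2.4). ∎

## 6. Proof of Proposition 3.1

**Step 1: the limiting problem.** For a square-integrable $\mathbb R^d$-valued function $W$ of $(\theta,g)$, define
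$$s=\sqrt{\sigma^2+\|W\|_\star^2},\qquad\beta=\big(s-\langle g,W\rangle/\sqrt\phi\big)_+,\qquad\mathcal L(W)=\frac{\beta^2}2+\frac\lambda d\,\mathbb Ef(\theta+W).$$
The functional $\mathcal L$ is convex, lower semicontinuous and finite at $-\theta$.

Since $f(x)\ge c|x|-C$, the quantity $\mathbb E|W|$ is bounded on each sublevel set. Truncating $g$ then gives $\langle g,W\rangle\le C'+\sqrt\phi\,\|W\|_\star/2$ on that set. So sublevel sets are bounded, and a minimizer exists.

Minimizers are characterized by
$$\beta\big(g/\sqrt\phi-W/s\big)\in\lambda\,\partial f(\theta+W)\quad\text{a.s.}\tag{6.1}$$
If $\beta=0$, then $W=-\theta$, which gives $\beta=s>0$, a contradiction. Hence $\beta>0$, the functional is strictly convex near $W$, and the minimizer is unique.

Set $\gamma=s/\sqrt\phi$ and $\tau=\lambda s/\beta$. Then (6.1) says that $\theta+W=x_\tau(\theta+\gamma g)$, and the definitions of $s$ and $\beta$ become (3.1). Conversely, every solution of (3.1) yields a solution of (6.1). This proves existence and uniqueness, with $G=s^2$ and $v=\beta/s$.

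**Step 2: the prediction risk.** Keep $W,s,\beta$ at their optimal values. Let
$$\mathcal C_\lambda(w)=\frac1{2m}\|\xi-Xw\|^2+\lambda F(\mu_0+w),$$
and fix $L>\|W\|_\star+1$. Write the quadratic term as $\max_z\{z^\top(\xi-Xw)/\sqrt m-\|z\|^2/2\}$. For $\|w\|\le L$, we may restrict $z$ to a fixed large ball with probability tending to one.

Apply Theorem 4.1, conditionally on $\mu_0$, to the matrix $[-X,\xi/\sigma]$ and the vector $(w,\sigma)$. Uniformly on $\|w\|\le L$, the auxiliary objective differs by $o_{\mathbb P}(1)$ from
$$L_n(w)=\tfrac12\,b_n(w)_+^2+\lambda F(\mu_0+w),\qquad b_n(w)=\sqrt{\sigma^2+\|w\|^2}-\frac{\mathbf g^\top w}{\sqrt{\phi n}}.$$

Let $w_n$ have blocks $W(\theta_i,\mathbf g_{(i)})/\sqrt n$, where $\theta_i$ are the blocks of $\sqrt n\mu_0$. The law of large numbers gives $\|w_n\|\to\|W\|_\star$, $b_n(w_n)\to\beta$ and $L_n(w_n)\to\mathcal L(W)$.

The function $\beta b_n(w)-\beta^2/2+\lambda F(\mu_0+w)$ lies below $L_n$ and is strongly convex on the ball, uniformly in $n$. By (6.1), it has a subgradient of norm $o_{\mathbb P}(1)$ at $w_n$. Therefore
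$$L_n(w)\ge\mathcal L(W)+c\|w-w_n\|^2-o_{\mathbb P}(1)\qquad\text{uniformly on }\|w\|\le L.$$

Fix $\varepsilon\in(0,1)$. Use Theorem 4.1 on the ball, and on its subset where $\big|\|w\|-\|W\|_\star\big|\ge\varepsilon$. This subset contains the boundary sphere, so convexity extends the resulting lower bound outside the ball. We obtain $\min\mathcal C_\lambda\to\mathcal L(W)$ in probability. Moreover, for some $c_\varepsilon>0$, with probability tending to one,
$$\mathcal C_\lambda(w)\le\min\mathcal C_\lambda+c_\varepsilon\quad\Longrightarrow\quad\big|\|w\|-\|W\|_\star\big|<\varepsilon.\tag{6.2}$$

**Step 3: the in-sample risk.** Hold $\xi/\sigma$ fixed. The function $\lambda^{-1}\min\mathcal C_\lambda$ is jointly convex in $(\lambda,\sigma)$, and hence so is its limit $\lambda^{-1}\min\mathcal L$.

At any point, freezing the minimizer gives a smooth function that touches each of these from above. So both are differentiable. With $\hat r=Y-X\hat\mu_\lambda$, their gradients are
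$$\Big(-\frac{\|\hat r\|^2}{2m\lambda^2},\ \frac{\hat r^\top\xi}{m\lambda\sigma}\Big)\qquad\text{and}\qquad\Big(-\frac{\beta^2}{2\lambda^2},\ \frac{\beta\sigma}{\lambda s}\Big).$$

Differentiable convex functions have continuous gradients, and their pointwise convergence implies locally uniform convergence of gradients [Ro, Theorems 10.8, 25.5, 25.7]. We apply this along almost surely convergent subsequences. It shows that $\beta$ and $s$ are continuous in $\lambda$, and that
$$\|\hat r\|^2/m\to v^2G,\qquad\hat r^\top\xi/m\to v\sigma^2,$$
locally uniformly in probability. The claim follows from $R^{\rm in}=\|\xi-\hat r\|^2/m$.

**Step 4: uniformity for the prediction risk.** We have $\lambda F(\hat\mu_\lambda)\le\|Y\|^2/(2m)$, and the right side converges to a constant. So on a compact interval, every minimizer of $\mathcal C_{\tilde\lambda}$ minimizes $\mathcal C_\lambda$ up to an error $C|\lambda-\tilde\lambda|$. Now (6.2), continuity of $s$ and a finite cover complete the proof. ∎

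## 7. Proofs of Theorems 3.2 and 3.3

### 7.1. Reduction to the sequence model

We will verify the following three properties in each case.

- **(R1)** $\mathsf{err}$ and $\mathsf{df}$ are $C^1$ on $(0,\infty)^2$.
- **(R2)** For each $\gamma$, we have $\mathsf{err}<\gamma^2$ for all small $\tau>0$, and $\mathsf{err}<\|\theta\|_\star^2$ for all large finite $\tau$.
- **(R3)** If $\partial_\tau\mathsf{err}=0$, then $\partial_\tau\mathsf{df}\neq0$.

**Lemma 7.1.** *Assume (R1)–(R3).*

1. *At any minimizer $\lambda_\circ$ of $\bar R^{\rm pred}$, we have $\partial_\tau\mathsf{err}=0$ and $\mathcal R^{\rm in}\le\delta^2/G$. Moreover, $\lambda_\circ$ minimizes $\bar R^{\rm in}$ if and only if $\delta=0$.*
2. *If $\Gamma=0$, the two risks have a common minimizer in $(0,\infty)$.*
3. *Suppose $\delta\ge0$ wherever $\partial_\tau\mathsf{err}=0$. Then $\bar R^{\rm pred}$ has a minimizer. At every minimizer, $\tau_\lambda$ minimizes $\mathsf{err}(\gamma_\lambda,\cdot)$.*

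*Proof.* (1) For fixed $\alpha>0$, the function
$$\gamma\mapsto\min_z\{|z|^2/(2\gamma)-g\cdot z+\alpha f(\theta+z)\}$$
is convex. Its derivative is $-|x_{\alpha\gamma}(\theta+\gamma g)-\theta|^2/(2\gamma^2)$. Hence $\mathsf{err}(\gamma,\alpha\gamma)/\gamma^2$ is nonincreasing in $\gamma$, and
$$\Theta(\gamma,\alpha)=\frac{\sigma^2+\mathsf{err}(\gamma,\alpha\gamma)}{\gamma^2}$$
satisfies $\partial_\gamma\Theta<0$.

Near the solution at $\lambda_\circ$, the equation $\Theta=\phi$ therefore defines a $C^1$ curve $\gamma(\alpha)$. By continuity, its points solve (3.1) for positive values of $\lambda$.

Minimality forces $d\gamma/d\alpha=0$, and hence $\partial_\tau\mathsf{err}=0$. At that point, (2.2) gives
$$\frac{d\bar R^{\rm in}}{d\alpha}=2\delta\,\frac{dv}{d\alpha}=-\frac{2\gamma\delta}\phi\,\partial_\tau\mathsf{df}.$$
By (R3), in-sample optimality requires $\delta=0$. The regret bound and the converse follow from (2.5).

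(2) Take a sequence of tunings along which both regrets vanish. Then $\gamma_\lambda\to\gamma_*=\inf_\lambda\gamma_\lambda$. Along a subsequence, $\tau_\lambda\to\tau_*\in[0,\infty]$ and $v\to v_*\in[0,1]$.

If $v_*=0$, then $\bar R^{\rm in}=\sigma^2-v(2\sigma^2-vG)$ tends to $\sigma^2$ while eventually staying below it. This is impossible for a minimizing sequence, so $v_*>0$.

Suppose $\tau_*\in\{0,\infty\}$. By (R2), we can choose $\tau\in(0,\infty)$, as close to $\tau_*$ as we like, with
$$\sigma^2+\mathsf{err}(\gamma_*,\tau)<\phi\gamma_*^2.$$
We can also ensure that $\mathsf{df}(\gamma,\tau)<\phi$ for all $\gamma\in[\sigma/\sqrt\phi,\gamma_*]$. For $\tau_*=\infty$, this holds because $\mathsf{df}\to0$ uniformly. For $\tau_*=0$, it holds because $v_*=1-1/\phi>0$ and $\mathsf{df}\le1$.

The intermediate value theorem now gives $\gamma\in[\sigma/\sqrt\phi,\gamma_*)$ such that $(\gamma,\tau)$ solves (3.1) with a positive $\lambda$. This contradicts the definition of $\gamma_*$. So the tunings converge to $v_*\tau_*\in(0,\infty)$, which is a common minimizer by continuity.

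(3) Let $e(\gamma)=\min_{\tau\in[0,\infty]}\mathsf{err}(\gamma,\tau)$, a bounded continuous function. Let $\gamma_0$ be the least $\gamma$ with $\phi\gamma^2\ge\sigma^2+e(\gamma)$. Equality holds at $\gamma_0$, and $\gamma_\lambda\ge\gamma_0$ for all $\lambda$.

By (R2), $e(\gamma_0)$ is attained at an interior point $\tau_0$. There $\delta\ge0$, so
$$\gamma_0^2\,\mathsf{df}\le\mathsf{err}<\phi\gamma_0^2.$$
Thus $(\gamma_0,\tau_0)$ solves (3.1) with a positive $\lambda$. It follows that minimizers exist, and that all of them have $\gamma_\lambda=\gamma_0$ and $\mathsf{err}=e(\gamma_0)$. ∎

### 7.2. Gaussian signals

Let $\theta\sim\mathcal N(0,r^2I_d)$. Put $\omega^2=r^2+\gamma^2$ and $k=\gamma^2/\omega^2$. Then $y\sim\mathcal N(0,\omega^2I_d)$ and $\mathbb E[\gamma g\mid y]=ky$.

Define the positive functions
$$A(\omega,\tau)=\langle y,u_\tau(y)\rangle,\qquad B(\omega,\tau)=\|u_\tau(y)\|_\star^2.$$
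Since $x_\tau-\theta=\gamma g-u_\tau$,
$$\mathsf{err}=\gamma^2+B-2kA,\qquad\mathsf{df}=1-A/\omega^2,\qquad\delta=B-kA.\tag{7.1}$$

**Lemma 7.2.** *The functions $A$ and $B$ are real analytic on $(0,\infty)^2$, and (R1)–(R3) hold.*

*Proof.* **Analyticity and (R1).** Write $p=x_1(z)$ and $q=u_1(z)$, so that $q\in\partial f(p)$. The substitution $y=p+\tau q$ is bi-Lipschitz, with inverse $z=x_\tau(y)+u_\tau(y)/\tau$. Under it,
$$u_\tau(y)=\tau q,\qquad dy=\det\big(J_1+\tau(I-J_1)\big)\,dz.$$
Thus $A$ and $B$ have the form
$$\omega^{-d}\int_{\mathbb R^d}P(z,\tau)\exp\Big(-\frac{|p|^2+2\tau\,p\cdot q+\tau^2|q|^2}{2\omega^2}\Big)dz,$$
where $P$ is a polynomial in $\tau$ of degree at most $d+2$, with coefficients $O(|z|^2)$.

We have $p+q=z$, $p\cdot q\ge0$ and $|p|,|q|\le|z|$. So in a complex neighborhood of any positive $(\omega,\tau)$, the exponent has real part at most $-c|z|^2$. The integrals are holomorphic there.

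**(R2).** Let $\Psi$ be the nonnegative convex potential of $x_\tau$ or of $u_\tau$. Put $\epsilon=\mathbb E\,y\cdot\nabla\Psi>0$. The Lipschitz bound on $\nabla\Psi$ and convexity give
$$|\nabla\Psi|^2\le2\Psi\le2\,y\cdot\nabla\Psi.$$
Gaussian integration by parts gives
$$\mathbb E|y|^2\Psi=\omega^2(d\,\mathbb E\Psi+\epsilon)\le(d+1)\omega^2\epsilon.$$
Also, the Lipschitz constant of a nonnegative convex function on a ball is bounded by a constant times its integral over a larger ball. So $|\nabla\Psi|\le C_L\epsilon$ on $\{|y|\le L\}$. Splitting the expectation at radius $L$, we get
$$\frac{\mathbb E|\nabla\Psi|^2}{\epsilon}\le C_L^2\,\epsilon+\frac{2(d+1)\omega^2}{L^2}.$$
Hence this ratio tends to zero whenever $\epsilon\to0$.

Applied to $u_\tau$ as $\tau\to0$, this gives $B/A\to0$, so $\mathsf{err}<\gamma^2$ for small $\tau$. Applied to $x_\tau$ as $\tau\to\infty$, it shows that
$$\mathsf{err}=r^2+\|x_\tau\|_\star^2-2(1-k)\langle y,x_\tau\rangle<r^2$$
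for large $\tau$.

**(R3).** The identity $x_{\tilde\tau}(y)=x_\tau\big(y+(\tau/\tilde\tau-1)u_{\tilde\tau}(y)\big)$ yields
$$\partial_\tau u_\tau=J_\tau u_\tau/\tau\quad\text{for almost every }y,\tag{7.2}$$
with difference quotients dominated by $C|y|$. Hence $\partial_\tau B=2\langle u_\tau,J_\tau u_\tau\rangle/\tau\ge0$.

Equality would force $J_\tau u_\tau=0$ almost everywhere. Now $J_\tau u_\tau$ is the gradient of the locally Lipschitz function $\tau f(x_\tau(y))$, because this function is the potential of $u_\tau$ minus $|u_\tau|^2/2$. So $f\circ x_\tau$ would be constant, which is impossible since $x_\tau$ is onto. Thus $\partial_\tau B>0$.

If $\partial_\tau\mathsf{err}=0$, then (7.1) gives $\partial_\tau A=\partial_\tau B/(2k)>0$. Hence $\partial_\tau\mathsf{df}<0$. ∎

### 7.3. Proof of Theorem 3.2

If $f=c|\cdot|^2$, then $u_\tau=hy$ with $h=2c\tau/(1+2c\tau)$. Both $\partial_\tau\mathsf{err}=0$ and $\delta=0$ reduce to $h=k$. Lemma 7.1 gives $\Gamma=0$.

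For general $f$, consider the squared correlation
$$\varrho(\omega,\tau)=\frac{A^2}{\omega^2B}\in(0,1].$$
It is analytic. It tends to $1$ as $\tau\to\infty$, since $u_\tau(y)\to y$.

Suppose $\Gamma=0$ at some $(r,\sigma)$. By Lemma 7.1 and (7.1), a solution of (3.1) satisfies
$$\partial_\tau B=2k\,\partial_\tau A,\qquad B=kA.$$
Eliminating $k$ shows that $(\omega,\tau)$ lies in $\mathcal Z=\{\partial_\tau\varrho=0\}$. Moreover, the parameters can be recovered from $(\omega,\tau)$:
$$r^2=\omega^2\Big(1-\frac BA\Big),\qquad\sigma^2=(\phi-1)\,\omega^2\frac BA+B.$$
So the set of $(r^2,\sigma^2)$ with $\Gamma=0$ is contained in the image of $\mathcal Z$ under a smooth planar map. If $\mathcal Z$ is null, this image is null too.

Otherwise, analyticity forces $\partial_\tau\varrho\equiv0$, and hence $\varrho\equiv1$. Equality in Cauchy–Schwarz gives $u_1(y)=hy$ for a scalar $h$. We have $0<h<1$, since $u_1\not\equiv0$ and $x_1$ is onto. Thus $hx/(1-h)\in\partial f(x)$ for every $x$, and $f$ is a positive multiple of $|\cdot|^2$. ∎

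### 7.4. Proof of Theorem 3.3

We first verify (R1)–(R3) in both cases, together with
$$\partial_\tau\mathsf{err}=0\quad\Longrightarrow\quad\delta>0.\tag{7.3}$$

**Step 1: case (i).** Symmetrizing $\theta$ changes neither $\mathsf{err}$ nor $\mathsf{df}$, so we may assume $\theta$ is symmetric. Let $p$ be the density of $y$. The posterior mean
$$\mathsf m(y)=\mathbb E[\theta\mid y]=y+\gamma^2p'(y)/p(y)$$
is odd. It is strictly increasing, since $\mathsf m'=\operatorname{Var}(\theta\mid y)/\gamma^2>0$.

Stein's formula gives
$$\mathsf{df}=\mathbb P(|y|>\tau),\qquad\mathsf{err}=\mathbb E\min(y^2,\tau^2)+\gamma^2(2\,\mathsf{df}-1).$$
This proves (R1) and (R3), and shows that
$$\partial_\tau\mathsf{err}=4\{\tau\,\mathbb P(y>\tau)-\gamma^2p(\tau)\}.$$
This derivative is negative near $\tau=0$. For large $\tau$, monotonicity of $\mathsf m$ gives
$$\frac{\mathbb P(y>\tau)}{p(\tau)}\ge\int_0^\infty e^{-\{(\tau-\mathsf m(1))z+z^2/2\}/\gamma^2}dz=\frac{\gamma^2}{\tau-\mathsf m(1)}-O(\tau^{-3})>\frac{\gamma^2}\tau.$$
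So $\mathsf{err}$ eventually increases to $\mathbb E\theta^2$, which proves (R2).

Direct differentiation also gives
$$\partial_\tau\mathsf{err}=\frac2\tau\,\mathbb E\big[(\theta-x_\tau)u_\tau;\ |y|>\tau\big].$$
On $\{|y|\le\tau\}$ we have $x_\tau=0$ and $u_\tau=y$. Therefore (3.2) becomes
$$\delta=\frac\tau2\,\partial_\tau\mathsf{err}+\mathbb E\big[y\,\mathsf m(y);\ |y|\le\tau\big].$$
The last term is positive, which proves (7.3).

**Step 2: case (ii).** Lemma 7.2 gives (R1)–(R3). The function $u=u_\tau$ is odd and not linear. Inverting $x\mapsto x+\tau f'(x)$ shows that $u$ is concave on $[0,\infty)$ when $f'$ is concave, and convex in the other case.

Hence $h(y)=u(y)/y$ and $u'(y)$ are nonconstant and monotone in the same direction on $(0,\infty)$. Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $yu(y)e^{-y^2/(2\omega^2)}$. It has full support, so Chebyshev's association inequality gives $\operatorname{Cov}_\nu(h,u')>0$.

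By (7.1) and (7.2),
$$\delta=A\,\mathbb E_\nu(h-k),\qquad\partial_\tau\mathsf{err}=\frac{2A}\tau\,\mathbb E_\nu[(h-k)(1-u')].$$
If the second expression vanishes, then
$$\mathbb E_\nu(h-k)\;\mathbb E_\nu(1-u')=\operatorname{Cov}_\nu(h,u')>0.$$
Since $u'\le1$, this proves (7.3).

**Step 3: claims (1) and (2).** Lemma 7.1 and (7.3) give the existence of $\lambda_\circ$, claim (1), and $\Gamma>0$.

Let $v_\circ,G_\circ$ be the values at $\lambda_\circ$. Since $v_\circ G_\circ>\sigma^2$, the function $v^2G_\circ+\sigma^2(1-2v)$ increases for $v\ge v_\circ$. Also $G\ge G_\circ$ for every tuning. By (2.2), no tuning with $v\ge v_\circ$ can improve the in-sample risk. This is claim (2).

**Step 4: claim (3).** At $\lambda_\circ$, the value of $\mathsf{err}$ lies between the Bayes risk $r^2\gamma^2/(r^2+\gamma^2)$ and $r^2$. For $\sigma\le1$, (3.1) therefore gives
$$r^2(1-\phi)/\phi\le\gamma^2\le(1+r^2)/\phi.$$
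Consider the pairs $(\gamma,\tau)$ with $\gamma$ in this range and $\tau\in[0,\infty]$ minimizing $\mathsf{err}(\gamma,\cdot)$. They form a compact set that does not depend on $\sigma$. By (R2), it avoids $\tau\in\{0,\infty\}$.

By (7.3), $\delta$ has a positive minimum on this set. Lemma 7.1(3) and (2.5) now give $\bar R^{\rm in}(\lambda_\circ)\ge\delta^2/G\ge c$.

For the upper bound, return to the functional $\mathcal L$ of Section 6. Since $\phi<1$, the choice $W=Lg$ satisfies $s<\langle g,W\rangle/\sqrt\phi$ for large $L$. By truncation, the same holds for some $W_0$ with $\theta+W_0$ bounded. The optimal $\beta$ therefore satisfies $\beta^2/2\le\mathcal L(W_0)=O(\lambda)$. Since $\bar R^{\rm in}\le\sigma^2+\beta^2$, letting $\lambda\downarrow0$ completes the proof. ∎
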